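# Adjacency Is Exponentially Cheaper than Distance in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-conditioned hierarchical reinforcement learning (HRL) often relies on a Euclidean embedding of states to judge which subgoals are nearby. Such an embedding can be asked to reflect the transition distance, or only to decide whether it is at most $k$. In this paper, we prove that these two tasks differ exponentially in the dimension they require, already in two-dimensional mazes. With any fixed relative slack, $k$-step adjacency in every maze can be represented with constant margin in $O(\log k)$ dimensions. In contrast, merely ordering the distances of some $n$-cell mazes to within 10% requires $\Omega(n)$ dimensions, the order of a one-hot code. We also determine the transition between the two: serving $q$ values of $k$ at once has worst-case dimension $\min\{2^{\Theta(q)}\log n,\Theta(n)\}$. We further show that the dimension needed for ordering jumps from polynomial to polylogarithmic at a critical slack, that exact adjacency needs polynomial dimension, and that separate state and goal encoders can order distances in polylogarithmic dimension.

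## 1 Introduction

Goal-conditioned HRL solves a long task by letting a high-level policy issue a subgoal every $k$ steps to a low-level policy [2]. Zhang et al. [1] proposed to confine the subgoal to the $k$-step adjacent region of the current state, and analyzed the value lost by doing so. They enforce the constraint with an *adjacency network*, which embeds states so that the adjacent region becomes a Euclidean ball.

Their analysis concerns the true adjacent region, and leaves open whether a compact embedding can represent it. Their design also rests on the informal argument that a binary adjacency test is much easier to obtain than the distance itself. Other methods make the opposite choice and fit a Euclidean embedding to the whole temporal distance [4].

It is not obvious that the two choices differ in an essential way. Maze distances cannot be reproduced exactly in Euclidean space, but an agent comparing subgoals only needs their approximate order. Distances below $n$ can be ordered to within 10% using $O(\log n)$ adjacency tests, so one might expect ordering to cost only a logarithmic factor more than adjacency.

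In this paper, we show that the costs of the tests multiply. Each additional value of $k$, which we call a *horizon*, multiplies the required dimension by a constant, until no substantial compression is left. For $n$-cell mazes and a fixed slack of at most 10%, the worst-case dimensions are as follows.

| Requirement | Dimension | Result |
|---|---|---|
| One horizon $k$, maze of any size | $\Theta(\log k)$ | Theorem 1 |
| One horizon, no slack | $n^{\Omega(1)}$ | Theorem 2 |
| $q$ horizons | $\min\{2^{\Theta(q)}\log n,\Theta(n)\}$ | Theorem 3 |
| Ordering all distances | $\Theta(n)$ | Theorem 3 |
| Ordering all distances, two encoders | $O(\log^3 n)$ | Theorem 6 |

Theorem 3 is our main result. Its hard instance is an explicit, deterministic and reversible maze, so the obstruction is unrelated to noise or asymmetry. We also prove a sharp threshold in the slack (Theorem 4), and a polynomial lower bound when only subgoals of a common state are compared (Theorem 5).

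Section 2 gives the setting and the known results we use. Section 3 states and explains our theorems, and Section 4 applies them to HRL. Sections 5 and 6 discuss related work and conclude. All proofs are in Appendix A.

## 2 Preliminaries

A *maze* is a finite connected subgraph of the square grid $\mathbb Z^2$. Its vertex set $\mathcal S$ consists of *cells*, and $d$ denotes its shortest-path distance. Walls lie between cells. Subdividing every edge turns walls into blocked cells and doubles all distances, so this convention does not affect our results.

We consider Markov decision processes (MDPs) with state and goal space $\mathcal S$ whose possible moves between distinct cells are exactly the edges of the maze, in both directions. If the MDP is deterministic, $d$ is the shortest transition distance of [1]. In general, the maximal $k$-step adjacent region of [1] is
$$\mathcal G_{\rm AM}(s,k)=\{g: d(s,g)\le k\}.$$
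Our statements about adjacency therefore also cover grid worlds with random action noise.

For $\psi:\mathcal S\to\mathbb R^m$ we write $D(u,v)=\|\psi(u)-\psi(v)\|^2$. The letter $c$ denotes positive constants that may change between occurrences. We use the Lovász local lemma and the following results.

**(T1) Tree covers [6, Theorem 1.2].** For $0<\varepsilon\le 1/2$, every planar graph has $t=O(\varepsilon^{-3}\log(1/\varepsilon))$ edge-weighted trees, each containing its vertices, such that $d(u,v)\le\min_T d_T(u,v)\le(1+\varepsilon)d(u,v)$ for all $u,v$.

**(T2) Random projection [7].** Let $0<\gamma<1$. A matrix with $m$ rows and independent $N(0,1/m)$ entries preserves the squared norm of a fixed vector up to relative error $\gamma$, except with probability at most $2e^{-m\gamma^2/8}$. Hence $O(\gamma^{-2}\log n)$ dimensions preserve all squared distances among $n$ points to this accuracy.

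**(T3) Negative type [8].** A symmetric matrix $\Phi$ has *negative type* if $\sum z_uz_v\Phi_{uv}\le0$ whenever $\sum z_u=0$. A symmetric matrix with zero diagonal consists of squared Euclidean distances if and only if it has negative type. If $D$ is such a matrix, then $1-e^{-D}$, taken entrywise, has negative type.

**(T4) Perturbed identities [9].** An $N\times N$ real matrix with unit diagonal and off-diagonal entries of absolute value at most $\eta$, where $N^{-1/2}\le\eta<1/2$, has rank at least $c\log N/(\eta^2\log(1/\eta))$.

**(T5) Sign patterns [10].** If $P\ge V$, then $P$ real polynomials of degree at most two in $V$ variables have at most $(8eP/V)^V$ sign patterns in $\{+,-\}^P$.

Finally, for $U\subseteq\mathcal S$ the symmetric matrix $(1-D(u,v))_{u,v\in U}$ has trace $|U|$ and rank at most $m+2$. The Cauchy–Schwarz inequality for its eigenvalues gives
$$\frac1{m+2}\le\frac1{|U|^2}\sum_{u,v\in U}\bigl(1-D(u,v)\bigr)^2.\tag{1}$$

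## 3 Formulation and Theoretical Analysis

We first formalize what an adjacency network must achieve. The map $\psi$ is unrestricted, so our lower bounds hold for encoders of any depth and width.

**Definition 1 (Resolving a horizon).** A map $\psi:\mathcal S\to\mathbb R^m$ *resolves* the horizon $k\ge1$ with *slack* $\varepsilon\ge0$ if there is a radius $r$ such that, for all cells $u,v$,
$$d(u,v)\le k\ \Rightarrow\ \|\psi(u)-\psi(v)\|\le r,\qquad d(u,v)>(1+\varepsilon)k\ \Rightarrow\ \|\psi(u)-\psi(v)\|>r.$$

Each horizon may have its own radius. We allow real horizons for convenience, since resolving $\lfloor k\rfloor$ implies resolving $k$.

**Definition 2 (Ranking).** A map $\psi$ *ranks* with slack $\varepsilon$ if, for all $u\ne v$ and all $u',v'$,
$$d(u',v')>(1+\varepsilon)\,d(u,v)\ \Rightarrow\ D(u',v')>D(u,v).$$

Ranking is equivalent to resolving every horizon, and is called an ordinal embedding with relaxation $1+\varepsilon$ in [11]. It is weaker than regression. An embedding ranks as soon as some nondecreasing function of its Euclidean distances lies between $d$ and $(1+\varepsilon)d$.

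**Definition 3 (Adjacency dimension).** Let $m_\varepsilon(n,q)$ be the least $m$ such that, for every maze with at most $n$ cells and every set of at most $q$ horizons, one map into $\mathbb R^m$ resolves all of them with slack $\varepsilon$. Let $m_\varepsilon(n,\infty)$ be the corresponding dimension for ranking.

We speak of *two encoders* when $\|\psi(u)-\psi(v)\|$ is replaced by $\|\psi_1(u)-\psi_2(v)\|$.

### 3.1 Analysis on a Single Horizon

Planarity allows each cell to keep a bounded list of hubs, such that two cells within $k$ steps have an almost shortest route through a common hub. To turn this into a single embedding, we give a cell a long vector for each nearby hub and a short vector for each distant hub. Two short vectors hardly interact, while a long and a short vector can test whether the route fits within the step budget.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. There is $\delta\ge c\varepsilon^{10}$ such that, for every maze and every $k\ge1$, some $\psi:\mathcal S\to\mathbb R^m$ with $m=O(\delta^{-2}\log(k/\delta))$ satisfies*
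$$d(u,v)\le k\ \Rightarrow\ \|\psi(u)-\psi(v)\|\le1,\qquad d(u,v)>(1+\varepsilon)k\ \Rightarrow\ \|\psi(u)-\psi(v)\|\ge1+\delta.$$
*Conversely, for $k\ge20$, resolving $k$ with slack $\varepsilon$ requires dimension $\Omega(\log k)$ in some maze with at most $k^2$ cells.*

*Proof.* See Appendix A.1.

Neither the dimension nor the margin depends on the size of the maze. The slack, however, is necessary.

**Theorem 2.** *For all large $n$, some maze with at most $n$ cells has a horizon that cannot be resolved with slack $0$ in fewer than $n^{c}$ dimensions, even with two encoders.*

*Proof.* See Appendix A.2.

### 3.2 Analysis on Multiple Horizons

We now construct a maze in which different horizons interfere. Put $\lambda=2^{1/6}$, fix $h_0\ge10^4$, and let
$$h_i=\lambda^ih_0,\qquad \ell_i=\lfloor0.55h_i\rfloor+1,\qquad N_i=\lfloor h_i/100\rfloor.$$

**Definition 4 (Warehouse maze).** The *warehouse* $W_i$ has cells $\{0,\dots,4\ell_i\}\times\{0,\dots,N_i-1\}$. It has all horizontal edges, and has vertical edges only in columns $\ell_i$ and $3\ell_i$. The maze $\mathcal W_J$ consists of $W_0,\dots,W_{J-1}$ placed side by side, with one edge joining the bottom rows of consecutive warehouses.

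A warehouse is thus a set of parallel aisles with two cross corridors. Let $A_i,B_i,C_i$ be its columns $0,2\ell_i,4\ell_i$. A *short pair* consists of two distinct cells of $A_i\cup B_i$ or of $B_i\cup C_i$. A *long pair* has one cell in $A_i$ and one in $C_i$. Their distances are $2\ell_i$ and $4\ell_i$, respectively, plus the difference of their rows. Since $2\ell_i+N_i\le1.11h_i+2\le h_{i+1}$,
$$1.1h_i<d\le h_{i+1}\ \text{ on short pairs},\qquad d>1.1h_{i+6}\ \text{ on long pairs}.\tag{2}$$
The maze $\mathcal W_J$ has at most $0.023\sum_{i<J}h_i^2\le h_J^2$ cells.

The intuition is as follows. Two large subsets of a nearly equilateral set have nearly the same centroid. The centroids of $A_i$ and $C_i$ are therefore both close to that of $B_i$, so long pairs cannot be much longer than short pairs in the embedding. Quantitatively, six consecutive increments of the squared radius must fit into about four times the first. The increments then shrink geometrically, and the embedded distance saturates.

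**Lemma 1 (Saturation).** *Let $\psi$ be defined on $\mathcal W_J$. Let $0\le\theta_0\le\dots\le\theta_J=1$, and put $\theta_i=1$ for $i>J$. Suppose that, for every $i<J$, we have $\theta_i\le D\le\theta_{i+1}$ on the short pairs of $W_i$ and $D\ge\theta_{i+6}$ on its long pairs. Then $1-\theta_i\le h_0/h_i$ for all $i$.*

*Proof.* See Appendix A.3.

After saturation, most cells are almost equidistant, which is possible only in high dimension. This yields the lower bound in our main theorem.

**Theorem 3.** *There is an absolute constant $c>0$, and for each $0<\varepsilon\le1/10$ a constant $\Lambda_\varepsilon$, such that for all $n\ge3$ and $q\ge1$,*
$$c\min\{2^{q/6}\log n,\ n\}\ \le\ m_\varepsilon(n,q)\ \le\ \min\{\Lambda_\varepsilon^{\,q}\log n,\ n-1\}.$$
*Moreover, $m_\varepsilon(n,\infty)=\Theta(n)$.*

*Proof.* See Appendix A.4.

The separation is also local. The proof shows that ranking only the pairs at distance at most $k$ can require $\Omega(k^2)$ dimensions, whereas recognizing those pairs takes $O(\log k)$.

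### 3.3 Analysis on Weaker Forms of Ranking

We examine three ways of relaxing the requirement. The first is to allow more slack, which has an abrupt effect.

**Theorem 4.** *There is a constant $\varepsilon^*$ with $2^{1/4}-1\le\varepsilon^*<\infty$ such that, for fixed $\varepsilon>0$ and $n\to\infty$,*
$$m_\varepsilon(n,\infty)=n^{\Omega(1)}\ \text{ if }\varepsilon<\varepsilon^*,\qquad m_\varepsilon(n,\infty)=O(\log^3n)\ \text{ if }\varepsilon>\varepsilon^*.$$

*Proof.* See Appendix A.5.

The proof identifies $\ln(1+\varepsilon^*)$ as the best additive accuracy with which logarithms of maze distances can be approximated by matrices of negative type.

The second relaxation is to compare only subgoals of the same current state. This permits radii that depend on the state.

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that, for all large $n$, some maze with at most $n$ cells has the following property. Every $\psi:\mathcal S\to\mathbb R^m$ satisfying*
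$$d(s,g')>(1+\varepsilon_0)\,d(s,g)\ \Rightarrow\ D(s,g')>D(s,g)\qquad\text{for all }s,g,g'$$
*has $m\ge c\sqrt n$.*

*Proof.* See Appendix A.6.

The third relaxation is to encode states and goals separately. This removes the obstruction.

**Theorem 6.** *For every fixed $0<\varepsilon\le1$, two encoders of dimension $O(\log^3n)$ can rank every $n$-cell maze with slack $\varepsilon$.*

*Proof.* See Appendix A.7.

## 4 Implications for HRL with Adjacency Constraint

*Realizability.* The map in Theorem 1 satisfies
$$\mathcal G_{\rm AM}(s,k)\subseteq\{g:\|\psi(s)-\psi(g)\|\le1\}\subseteq\mathcal G_{\rm AM}(s,(1+\varepsilon)k).$$
Every high-level policy allowed by the exact constraint remains allowed, and every accepted subgoal is within $(1+\varepsilon)k$ moves. With radius $1$ and gap $\delta$, the contrastive loss of [1] vanishes on all pairs whose distance lies outside $(k,(1+\varepsilon)k]$.

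*Training labels.* By Theorem 2, the loss with exact labels cannot always reach zero in small dimension. Leaving a band of distances unlabeled, as in [3], can reduce the required dimension exponentially.

*Several time scales.* A multi-level hierarchy needs several horizons. Separate embeddings, each with its own distance test, need $O(q\log n)$ coordinates in total. One shared distance with $q$ radii can need $2^{\Omega(q)}\log n$.

*Two encoders.* Separate encoders are suggested in [1] for irreversible environments. Theorems 3 and 6 show that they can give an exponential saving in reversible ones too, once distances must be compared.

## 5 Related Work

Reachability classifiers [1], [3], Hilbert representations [4] and quasimetric models [5] are established ways to represent temporal proximity. A standard objection to Euclidean representations is that temporal distance can be asymmetric. Our lower bounds concern symmetric distances and allow an arbitrary monotone readout.

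Ordinal embeddings with relaxation were introduced by Alon et al. [11]. Bilu and Linial [12] and Chatziafratis and Indyk [13] proved linear dimension bounds for preserving all quadruple and triplet comparisons in general metrics. The tradeoffs between dimension and relaxation in [11], [13] come from counting subgraphs of dense graphs of high girth. Recent work studies accuracy in insufficient dimension [14] and neighborhood preservation [15]. To our knowledge, no polynomial dimension bound at constant relaxation was known for planar metrics, and the dependence on the number of thresholds had not been determined. By Theorem 1, no argument using a single threshold can give such a bound for mazes.

Planar metrics can require Euclidean distortion $\Omega(\sqrt{\log n})$ [17], while their square roots embed with constant distortion [16]. The former result also applies a quadratic inequality at many scales, but bounds distortion and does not constrain order-preserving maps. Our inequality for one warehouse is a replicated form of the classical negative-type obstruction in $K_{2,3}$ [24].

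Hub-based distance oracles [19] and equality-based threshold sketches [18] precede our upper bounds, whose structural input is the tree cover theorem [6]. Those methods have general decoders, whereas an adjacency network may only compare one Euclidean distance with a radius. Our use of the local lemma follows [21]. Theorem 2 combines the idea of encoding matrices in weighted grids [20], Elekes's incidence configuration [23], and sign-pattern counting over subsets of incidences [22].

## 6 Conclusion

We have shown that approximate $k$-step adjacency has a logarithmic-dimensional Euclidean representation in every maze, while the approximate order of distances can require linear dimension. Between these extremes, the dimension grows exponentially with the number of horizons.

Our results concern the existence of embeddings that are correct on all pairs, and do not address training or generalization. The constants are large, so the bounds make no numerical prediction for small benchmarks. The value of $\varepsilon^*$, the optimal exponents in Theorems 2 and 5, and the effect of tolerating a fraction of errors remain open.

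## Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 1

**Hubs.** Take $t$ trees from (T1) with stretch $1+\varepsilon/4$. Root each tree and regard its edges as intervals. Put $\sigma=\varepsilon k/8$ and $L=\lfloor8/\varepsilon\rfloor+8$, and mark all points whose depth is a multiple of $\sigma$.

A *hub* of a cell $u$ is a marked point $x$ on its root path in some tree $T$ whose *height* $a(u,x)=\lceil d_T(u,x)/\sigma\rceil$ is at most $L$. A cell has at most one hub of each height in each tree, hence at most $\tau=t(L+1)$ hubs. Call $u,v$ *linked* if they share a hub $x$ with $a(u,x)+a(v,x)\le L$.

**Lemma 2.** *Cells at distance at most $k$ are linked. Linked cells are at distance at most $(1+\varepsilon)k$. Cells sharing a hub are at distance at most $4k$.*

*Proof.* If $d(u,v)\le k$, some tree has $d_T(u,v)\le(1+\varepsilon/4)k$. There is a marked point less than $\sigma$ above the lowest common ancestor of $u$ and $v$. Its two heights sum to at most $(d_T(u,v)+2\sigma)/\sigma+2\le8/\varepsilon+6\le L$. The other claims follow from $d(u,v)\le\sigma(a(u,x)+a(v,x))$ and $L\sigma\le(1+\varepsilon)k$. ∎

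**A high-dimensional embedding.** Let $\eta^2=1/(2\tau)$. Take orthonormal vectors $e_*$ and $e_b$ for integers $L/2<b\le L$, and define
$$z(a)=\begin{cases}e_*+\eta^{-1}\sum_{L/2<b\le L-a}e_b,&a\le L/2,\\ \eta\, e_a,&a>L/2.\end{cases}$$
If $a,b\le L/2$, then $\langle z(a),z(b)\rangle\ge1$. If $a\le L/2<b$, the inner product is $1$ when $a+b\le L$ and $0$ otherwise. If $a,b>L/2$, it lies in $[0,\eta^2]$.

Give each hub its own block of coordinates. Let $w(u)$ equal $z(a(u,x))$ in the block of each hub $x$ of $u$, and zero elsewhere. Then $\langle w(u),w(v)\rangle$ is at least $1$ for linked cells and lies in $[0,1/2]$ for other pairs. Also $\|w(u)\|^2\le\tau(1+2\tau L)\le M:=3\tau^2L$.

Add a private coordinate for each cell to raise its squared norm to $M$, and divide by $\sqrt M$. Call the result $f(u)$, and put $\delta=1/(20M)\ge c\varepsilon^{10}$. All squared distances under $f$ are at most $2$. By Lemma 2, they are at most $2-40\delta$ when $d\le k$, and at least $2-20\delta$ when $d>(1+\varepsilon)k$.

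**Reducing the dimension.** Let $\Pi$ be a Gaussian matrix as in (T2) with $m'$ rows, and let $R=k\sqrt{2/\delta}$. For each pair of cells within Euclidean distance $R$ in the plane, consider the bad event that $\Pi$ changes $\|f(u)-f(v)\|^2$ by more than $2\delta$. Its probability is at most $2e^{-m'\delta^2/8}$.

This event depends only on the columns of $\Pi$ in the supports of $f(u)$ and $f(v)$. By Lemma 2, it shares columns with $O(k^2R^2)$ other events. The local lemma gives a matrix avoiding all bad events with $m'=O(\delta^{-2}\log(k/\delta))$.

Append to $\Pi f(u)$ the two grid coordinates of $u$, multiplied by $\sqrt\delta/k$. Pairs with $d\le k$ now have squared distance at most $2-37\delta$. Pairs with $d>(1+\varepsilon)k$ have squared distance at least $2-22\delta$: use the projection if they are within $R$ in the plane, and the appended coordinates otherwise. Since $(2-22\delta)/(2-37\delta)\ge(1+\delta)^2$, rescaling proves the upper bound.

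**The lower bound.** Take a comb with $N=\lfloor k/10\rfloor$ teeth of length $\lfloor0.9k\rfloor$, attached at consecutive cells of a spine. The tips are within $k$ of the first spine cell and more than $1.5k$ apart. Their images lie in a ball of radius $r$ and are more than $r$ apart. Comparing volumes gives $N\le3^m$. ∎

### A.2 Proof of Theorem 2

**Encoding a matrix in a maze.** Let $F$ be an integer $p\times p'$ matrix with $|F_{ij}|\le B$, for an integer $B\ge1$, and with
$$F_{i+1,j+1}-F_{i+1,j}-F_{i,j+1}+F_{ij}\ge0.\tag{3}$$
Arrange junctions $(i,j)$ in a $p\times p'$ array with spacing $s=10Bp'$. Join vertical neighbors by straight corridors. Join $(i,j)$ to $(i,j+1)$ by a corridor with a narrow rectangular detour in its middle, of depth
$$w_{ij}=F_{i,j+1}-F_{ij}+2B\in[0,4B].$$
This corridor has length $s+2w_{ij}$, which is nondecreasing in $i$ by (3).

Among monotone routes from $(i,1)$ to $(p,j)$, a shortest one therefore makes all horizontal moves in row $i$. Any nonmonotone route uses at least two more corridors and is longer, since $2s>8Bp'$. The distance is thus $\alpha_i+\beta_j+2F_{ij}$, where $\alpha_i=s(p-i)-2F_{i1}$ and $\beta_j=(s+4B)(j-1)$.

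Attach an outward horizontal dead end of length $\max\alpha-\alpha_i$ at $(i,1)$, and an outward vertical one of length $\max\beta-\beta_j$ at $(p,j)$. Their ends $u_i,v_j$ satisfy
$$d(u_i,v_j)=k+2F_{ij},\qquad k=\max\alpha+\max\beta.$$
The maze has $(pp'B)^{O(1)}$ cells.

**Many admissible matrices.** For a large integer $\nu$, index rows by $(x,y)\in[\nu]\times[2\nu^2]$ and columns by $(a,b)\in[\nu]\times[\nu^2]$. Exactly $\nu^4$ entries satisfy $y=ax+b$; call them *incidences*. Put
$$\gamma=\frac1{10\nu^2},\qquad x'=x+\gamma y,\qquad \xi=\frac{x'}{1-\gamma x'},\qquad\zeta=\frac{a+\gamma b}{1+\gamma a}.$$
Direct expansion gives
$$I:=\frac{ax+b-y}{(1-\gamma x')(1+\gamma a)}=\xi\zeta-\frac y{1-\gamma x'}+\frac b{1+\gamma a}.$$
Distinct rows have values of $x'$, and hence of $\xi$, at least $\gamma$ apart. Distinct columns have values of $\zeta$ at least $\gamma/2$ apart. This is immediate for equal $a$, and otherwise follows from $|\zeta-a|\le1/10$.

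Sort the rows by $\xi$ and the columns by $\zeta$. The last two terms of $I$ cancel in mixed differences, so every mixed difference of $I$ is at least $\gamma^2/2$. For any $0/1$ matrix $Z$ supported on the incidences, let
$$F=\lfloor8\gamma^{-2}I\rfloor+Z.$$
Its mixed differences are at least $4-2-2=0$, so (3) holds. We obtain $2^{\nu^4}$ mazes with $\nu^{O(1)}$ cells each. On an incidence, $d(u_i,v_j)\le k$ holds exactly when $Z_{ij}=0$.

**Counting.** Suppose all these mazes are resolved with slack $0$ in dimension $m$. After increasing each radius slightly, the $P=\nu^4$ polynomials $\|\psi_1(u_i)-\psi_2(v_j)\|^2-r^2$, indexed by incidences, take all $2^P$ sign patterns. They have $V=3\nu^3m+1$ variables. By (T5), $V\ge P/8$, so $m=\Omega(\nu)$. Taking $\nu$ to be a small power of $n$ proves the theorem. ∎

### A.3 Proof of Lemma 1

Fix $i<J$ and drop the index from $A_i,B_i,C_i$. Let $\bar D(X,Y)$ be the average of $D$ over $X\times Y$. Apply (T3) with weights $1/N_i$ on $A\cup C$ and $-2/N_i$ on $B$:
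$$\bar D(A,A)+4\bar D(B,B)+\bar D(C,C)+2\bar D(A,C)\le4\bar D(A,B)+4\bar D(B,C).$$
Within one column, a fraction $1-1/N_i$ of the ordered pairs are short pairs. Hence
$$6(1-1/N_i)\theta_i+2\theta_{i+6}\le8\theta_{i+1}.$$
With $F_i=1-\theta_i$, this gives
$$F_{i+1}\le\tfrac34F_i+\tfrac14F_{i+6}+\frac3{4N_i}.\tag{4}$$

Let $Q=\max_{0\le j\le J}h_jF_j$, and recall that $F_j=0$ for $j\ge J$. If the maximum is attained at $j=0$, then $Q\le h_0$. Otherwise it is attained at some $j=i+1$ with $i<J$. Multiply (4) by $h_{i+1}$ and use $h_i\le101N_i$ to get
$$Q\le\left(\tfrac34\lambda+\tfrac14\lambda^{-5}\right)Q+90=\tfrac78\lambda Q+90\le0.99\,Q+90.$$
Thus $Q\le9000\le h_0$ in this case too. ∎

### A.4 Proof of Theorem 3

**Upper bounds.** For large $K$, the matrix $KI-(d(u,v))$ is positive semidefinite. Its Gram vectors have $D(u,v)=2K+2d(u,v)$ for $u\ne v$. They rank exactly and span an affine space of dimension at most $n-1$. This is the standard bound [12].

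Now fix horizons $k_1,\dots,k_q$, and take $t$ trees from (T1) with stretch $1+\varepsilon/2$. Define
$$\phi_i(x)=1+(4t)^{2((1+\varepsilon)k_i-x)/(\varepsilon k_i)},\qquad\phi=\prod_{i=1}^q\phi_i,\qquad H(u,v)=\sum_T\phi(d_T(u,v)).$$
For $\beta\ge0$, the matrix $e^{-\beta d_T}$ is positive semidefinite. Indeed, it gives the probability that two vertices stay connected when each edge of length $\ell$ is kept independently with probability $e^{-\beta\ell}$. Since $\phi$ is a positive combination of such exponentials, $H$ is positive semidefinite. Its diagonal equals $ta^q$, where $a=1+(4t)^{2(1+\varepsilon)/\varepsilon}$.

Put $y_i=\phi((1+\varepsilon)k_i)\ge1$. If $d(u,v)>(1+\varepsilon)k_i$, then $H(u,v)\le ty_i$. If $d(u,v)\le k_i$, then
$$H(u,v)\ge\phi((1+\varepsilon/2)k_i)\ge2ty_i,$$
because $\phi_i$ takes the values $1+4t$ and $2$ at the two arguments, and the other factors are decreasing.

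The Gram vectors of $H$ therefore have squared distances at most $2ta^q$, with a gap of at least $2t$ at each horizon. By (T2) with relative error $a^{-q}/3$, all gaps remain positive in dimension $O(a^{2q}\log n)$.

**Saturation.** Suppose $\psi$ resolves $h_0,\dots,h_J$ on $\mathcal W_J$ with slack at most $1/10$, where $J\ge1$. For $i\le J$, let
$$\theta_i=\max\{D(u,v):d(u,v)\le h_i\}.$$
Then $d(u,v)>1.1h_i$ implies $D(u,v)>\theta_i$. The short pairs of $W_0$ show that $\theta_J>0$, so we may rescale to $\theta_J=1$. By (2), Lemma 1 applies. It follows that
$$0\le1-D(u,v)\le\min\Bigl\{1,\frac{2h_0}{d(u,v)}\Bigr\}\qquad\text{whenever }0<d(u,v)\le h_J.\tag{5}$$
This is trivial if $d(u,v)\le1.1h_0$. Otherwise, take the largest $i$ with $1.1h_i<d(u,v)$. Then $d(u,v)\le2h_i$ and $1-D(u,v)\le h_0/h_i$, which gives (5).

**From saturation to dimension.** Write $\ell=\ell_{J-1}$ and $N=N_{J-1}$. Let $U$ consist of the cells of $W_{J-1}$ in columns $0,\dots,\lfloor\ell/2\rfloor$, so that $|U|\ge N\ell/2\ge ch_J^2$. All distances within $U$ are at most $h_J$, and cells in different rows are at least $\ell$ apart. For each $u\in U$, (5) yields
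$$\sum_{v\in U}(1-D(u,v))^2\le1+2\sum_{j\ge1}\min\{1,2h_0/j\}^2+|U|\frac{4h_0^2}{\ell^2}\le9h_0+|U|\frac{4h_0^2}{\ell^2}.$$
By (1), $1/(m+2)\le9h_0/|U|+4h_0^2/\ell^2$. Therefore
$$m+2\ge c\,(h_J/h_0)^2=c\,2^{J/3}.\tag{6}$$
Only pairs at distance at most $2h_J$ were used. Taking $h_J=k/2$ and $h_0\in[10^4,\lambda10^4)$ proves the local statement after Theorem 3.

**Choice of parameters.** Since $m_\varepsilon(n,q)\ge1$ for $n\ge3$, we may assume that $n$ is large and bound $m+2$ in place of $m$. For $q\le8$, use the lower bound of Theorem 1 with $k=\sqrt n$. For $q\ge9$, set
$$J=\min\{q-1,\lfloor6\log_2(\sqrt n/10^4)\rfloor\},\qquad h_J=\sqrt n.$$
Then $h_0\ge10^4$, the maze has at most $n$ cells, and (6) gives $m+2\ge c\min\{2^{q/3},n\}$. This suffices when $2^{q/6}\ge\log n$, and also proves the claim for ranking.

If $2^{q/6}<\log n$, then $J=q-1$. By Lemma 1, the matrix $1-D$ on $A_{J-1}$ has off-diagonal entries in $[0,\eta]$, where $\eta=2^{-(q-2)/6}$. Here $N^{-1/2}\le\eta<1/2$, so (T4) gives $m+2\ge c\eta^{-1}\log N\ge c\,2^{q/6}\log n$. ∎

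### A.5 Proof of Theorem 4

Call $\alpha\ge1$ *feasible* if, for every maze and every $\gamma\in(0,1]$, there is a matrix $\Phi$ of negative type with
$$\ln(d(u,v)+\gamma)\le\Phi_{uv}\le\ln(d(u,v)+\gamma)+\ln\alpha\tag{7}$$
for all $u,v$, including $u=v$. Let $1+\varepsilon^*$ be the infimum of the feasible numbers, or $\infty$ if there are none.

**Above the threshold.** Choose a feasible $\alpha$ and $\gamma\in(0,1]$ with $\alpha(1+\gamma)<1+\varepsilon$. Subtract $\ln\gamma$ from every entry of $\Phi$, and then replace the resulting nonnegative diagonal by zero. Both operations preserve negative type, so (T3) gives squared Euclidean distances $D$. For $u\ne v$,
$$\ln d(u,v)\le D(u,v)+\ln\gamma\le\ln d(u,v)+\ln(\alpha(1+\gamma)).$$
Thus $D=O(\log n)$, and every required comparison holds with a constant additive gap. Applying (T2) with relative error $c/\log n$ gives dimension $O(\log^3n)$.

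**Below the threshold: a separating inequality.** Suppose $\alpha=1+\varepsilon$ is not feasible, as witnessed by a maze $G$ and a number $\gamma$. Constants below may depend on these. Put $\rho_{uv}=d_G(u,v)+\gamma$.

The compact box (7) is disjoint from the closed convex cone of negative-type matrices. Hence some symmetric matrix $P$ has $\langle P,\Phi\rangle\le0$ on the cone and $\langle P,\Phi\rangle>0$ on the box. All constant matrices lie in the cone, so $\sum P_{uv}=0$. For $0<\mu\le1$, define
$$j_{uv}=\begin{cases}\lfloor\mu^{-1}\ln(\rho_{uv}/\alpha)\rfloor-1,&P_{uv}\ge0,\\ \lceil\mu^{-1}\ln\rho_{uv}\rceil+1,&P_{uv}<0.\end{cases}$$
As $\mu\to0$, the matrix $(\mu j_{uv}+\ln\alpha)$ tends to a corner of the box. We can therefore fix $\mu$ so that $\beta:=\sum P_{uv}j_{uv}>0$.

**The maze.** For large $J$, put $N=\lceil e^J\rceil$ and $k_i=e^{3J+\mu i}$. For $|i|\le J$, form $G_i$ by stretching every edge of $G$ to length $\lceil k_i\rceil$. Next to each original cell $u$, place a comb with $N$ teeth of length $\lfloor\gamma k_i/2\rfloor$ in the empty square to its upper right, and connect it to $u$ by one path of length two.

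Let $T_{i,u}$ be the set of its tips. Distinct tips in $T_{i,u}$ and $T_{i,v}$ have distance
$$k_i\rho_{uv}+O(N)=(1+o(1))k_i\rho_{uv}.$$
Place the $G_i$ side by side and join consecutive ones by a single edge. The resulting maze has $e^{O(J)}$ cells.

Suppose $\psi$ ranks this maze with slack $\varepsilon$. Fix one set of tips $U=T_{0,u_0}$, and rescale so that the maximum of $D$ on $U\times U$ is $1$. The matrix $\widetilde D=1-e^{-D}$ has negative type, takes values in $[0,1]$, and orders pairs as $D$ does. Put
$$\theta_i=\max\{\widetilde D(x,y):d(x,y)\le k_i\}.$$
On distinct tips of $T_{i,u}$ and $T_{i,v}$, we have $\widetilde D\ge\theta_{i+j_{uv}}$ if $P_{uv}\ge0$, and $\widetilde D\le\theta_{i+j_{uv}}$ otherwise. The matrix of averages of $\widetilde D$ over $T_{i,u}\times T_{i,v}$ has negative type. Coinciding tips affect each average by at most $1/N$, so
$$\sum_{u,v}P_{uv}\theta_{i+j_{uv}}\le O(1/N)\qquad(|i|\le J).\tag{8}$$

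**Decay of the increments.** Let $x_i=\theta_{i+1}-\theta_i\ge0$ and $R=\max|j_{uv}|$. Since $\sum P_{uv}=0$, the left side of (8) equals $\sum_{|j|\le R}b_jx_{i+j}$ for fixed coefficients with $\sum b_j=\beta$. Put $b=\sum|b_j|$ and $E(s)=\sum_{|i|\le s}x_i\le1$.

For $s+R\le J$, sum (8) over $|i|\le s+R$. Each $x_i$ with $|i|\le s$ receives coefficient $\beta$. Those with $s<|i|\le s+2R$ receive at least $-b$, and no others occur. Hence
$$\beta E(s)\le b\bigl(E(s+2R)-E(s)\bigr)+O(J/N).$$
As in the standard hole-filling argument, we rearrange this to
$$E(s)\le\frac b{b+\beta}E(s+2R)+O(J/N).$$
Iterating gives $E(s)\le e^{-cJ}$ for each fixed $s$ and all large $J$.

For a suitable fixed $s$, all distinct pairs in $U$ have $\widetilde D\in[\theta_{-s},\theta_s]$, an interval of length at most $E(s)$. The derivative of $1-e^{-x}$ is at least $1/e$ on $[0,1]$, so $0\le1-D\le e^{1-cJ}$ on these pairs. By (1),
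$$\frac1{m+2}\le\frac1N+e^{2-2cJ}.$$
Choosing $J=\Theta(\log n)$ gives $m=n^{\Omega(1)}$.

**Location of the threshold.** Lee, Mendel and Naor [16] proved that the square root of every planar graph metric embeds in Euclidean space with universally bounded distortion. Together with (T2), this gives ranking with some constant slack in $O(\log n)$ dimensions. The preceding lower bound then forces $\varepsilon^*<\infty$.

Finally, let $\alpha$ be feasible. Apply (7) with $\gamma=1$ to a warehouse with $N$ rows and $\ell=N^2$. The weights used in Appendix A.3 give
$$6(1-1/N)\ln(2\ell)+2\ln(4\ell)\le8\ln\bigl(\alpha(2\ell+N)\bigr).$$
Letting $N\to\infty$ yields $\alpha\ge2^{1/4}$. ∎

### A.6 Proof of Theorem 5

Take $\varepsilon_0=10^{-7}$, $h_0=10^6$ and $J\ge2$. Extend the bottom row of $\mathcal W_J$ by $\lceil10^5h_J\rceil$ cells in both directions. Write $p_x$ for its cell at position $x$, with $W_0$ starting at $0$. Call the cells of the columns $A_j,B_j,C_j$ *marked*.

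**Claim.** *Let $i\le J$, and let $u,v,u',v'$ be marked cells in warehouses of index at most $i$. If $d(u,v)\le h_i$ and $d(u',v')>1.1h_i$, then $D(u,v)<D(u',v')$.*

To prove the claim, write $h=h_i$. These warehouses occupy positions in $[0,21h]$. For a marked cell $v$ of $W_j$, the function $x\mapsto d(v,p_x)$ has slope one to the right of some column of $W_j$ where its value is at most $\ell_j+N_j\le h$. That column is $\ell_j$ for $v\in A_j$, is $4\ell_j$ for the bottom cell of $C_j$, and is $3\ell_j$ otherwise. Thus there is an integer $x_v$ with $|x_v|\le21h$ such that
$$d(v,p_{x_v+a})=a\qquad\text{for all integers }a\in[h,2h].$$

Put $S=10^4$, $g=\lfloor h/10^6\rfloor$, $b=\lceil1.06h\rceil$, and $b_j=\lceil1.02h\rceil+jg$ for $1\le j\le2S$. With exactly $S$ plus signs, the sums $\sum\pm b_j$ take every value in
$$g\cdot\{-S^2,-S^2+2,\dots,S^2\}.$$
Since $gS^2\ge50h$, we can choose the signs and an integer $a$ with $0\le a-\lceil1.01h\rceil<2g$ so that
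$$x_v+a+\sum_j\pm b_j=x_{u'}+b.$$

Consider the sequence of cells that begins with $u,v,p_{x_v+a}$, makes these signed jumps along the bottom row, and ends with $u',v'$. It stays within the extended row. Its consecutive distances are
$$d(u,v),\ a,\ b_1,\dots,b_{2S},\ b,\ d(u',v').$$
Each exceeds $1+\varepsilon_0$ times the previous one, because $g\ge h/(2\cdot10^6)$. Consecutive pairs share a cell, so $D$ strictly increases along the sequence. This proves the claim.

Now put $\theta_0=0$, and for $1\le i\le J$ let $\theta_i$ be the maximum of $D$ on the short pairs of $W_0,\dots,W_{i-1}$. The claim and (2) show that $\theta_J>0$ and, after rescaling, that the hypotheses of Lemma 1 hold. Hence $0\le1-D\le h_0/h_{J-1}$ on distinct pairs in $A_{J-1}$. By (1),
$$\frac1{m+2}\le\frac1{N_{J-1}}+\frac{h_0^2}{h_{J-1}^2}=O(1/h_J).$$
The maze has $O(h_J^2)$ cells, which completes the proof. ∎

### A.7 Proof of Theorem 6

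Let $(1+\varepsilon')^2=1+\varepsilon$ and $k_i=(1+\varepsilon')^i$ for $0\le i\le\lceil\log_{1+\varepsilon'}n\rceil$. Build the hubs of Appendix A.1 for each $k_i$ with slack $\varepsilon'$. Let $E_i(u,v)$ indicate that $u,v$ are not linked at horizon $k_i$, and put $Y=\sum_iE_i$. By Lemma 2,
$$|Y(u,v)-\log_{1+\varepsilon'}d(u,v)|\le1\qquad(u\ne v).$$
Since $Y$ is integer-valued, $d(u',v')>(1+\varepsilon)d(u,v)$ implies $Y(u',v')\ge Y(u,v)+1$.

We use the usual factorization norm. A matrix has norm at most $\kappa$ if it equals $\langle f(u),g(v)\rangle$ for vectors of squared length at most $\kappa$. Direct sums and tensor products show that this norm is subadditive, and submultiplicative under entrywise products.

Fix a tree and heights $a,b$. The indicator that the height-$a$ hub of $u$ exists and equals the height-$b$ hub of $v$ has norm at most $1$. The matrix $E_i$ is the entrywise product of at most $t(L+1)^2$ complements of such indicators, so its norm is at most $2^{t(L+1)^2}$. Hence $Y$ has a factorization with $\kappa=O(\log n)$.

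Use one extra coordinate for $f$ and another for $g$ to make all squared lengths equal to $\kappa$. With $\psi_1=f$ and $\psi_2=-g$,
$$\|\psi_1(u)-\psi_2(v)\|^2=2\kappa+2Y(u,v)\le4\kappa.$$
Every required comparison holds with a gap of at least $2$. By (T2) with relative error $1/(5\kappa)$, all of them survive in dimension $O(\kappa^2\log n)=O(\log^3n)$. ∎
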